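\documentclass[journal,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,bm}

\def\x{{\bf x}}
\def\u{{\bf u}}
\def\w{{\bf w}}
\def\I{{\bf I}}
\def\bbeta{\bm{\beta}}
\def\xxi{\bm{\xi}}
\def\ttheta{\bm{\theta}}
\def\SSigma{\bm{\Sigma}}
\def\E{\mathbb{E}}
\def\Ex{\mathbb{E}_{\xi}}
\def\Sph{\mathbb{S}^{d-1}}

\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newenvironment{proof}{\textsc{Proof}.\hspace{1ex}}{\hfill$\blacksquare$\par\medskip}

\begin{document}

\title{A Short Proof of the Deviation Bound for\\ Markov Subsampling based on Huber Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Markov subsampling based on the Huber criterion (HMS) fits a robust regression to a small, dependent subsample of a large data set. The main theorem of Gong, Dong, Chen, Dong and Li bounds the error of this estimator, with exponential confidence, when the noise has only $1+\delta$ moments. Their argument combines a covering net with three imported lemmas, two of which rest on perturbation theory and on empirical process theory. We give a short proof that needs none of these. One inequality, obtained from a $2\times2$ matrix estimate and the shift of a Gaussian vector, is applied twice, and the theorem is read off from the estimating equation. The robustification parameter, the rate, the spectral gap factor and the confidence level are unchanged. We also make the dependence of the constants on the confidence level explicit, and show by an example that it cannot be improved.
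\end{abstract}

\section{Introduction}\label{sec:intro}

\IEEEPARstart{L}{arge} data sets are often too expensive to process in full and too noisy to be fitted by least squares. Subsampling addresses the first difficulty, and the Huber loss \cite{huber} addresses the second. Gong et al.\ \cite{gong} combined the two: their HMS procedure draws a subsample along a Markov chain and runs Huber regression on it. Their main result \cite[Theorem 1]{gong} concerns a subsample of size $n$ in dimension $d$. It states that, for any $t>0$ and $n\ge C_2(d+t)$, the estimator satisfies
\begin{equation}\label{eq:source}
\|\bbeta_\tau-\bbeta^*\|_2\le C_1\,\lambda_{\max}(\SSigma^{1/2})\,A_\lambda\Big(\frac{d+t}{n}\Big)^{\min\{\frac{\delta}{1+\delta},\frac12\}}
\end{equation}
with confidence $1-2e^{-t}$. Here $\SSigma$ is the second moment matrix of the covariates, $A_\lambda$ is of the order of the inverse spectral gap, and $C_1,C_2$ are independent of $n$ and $d$.

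The proof in \cite{gong}, the only one we know of, follows the analysis of independent data by Sun, Zhou and Fan \cite{sun}. It bounds the gradient of the loss by a covering net and the Bernstein inequality of \cite{jiang}, which is derived by discretization and Kato's perturbation series. It localizes the estimator by a Bregman divergence lemma from \cite{lamm}. It takes local strong convexity from \cite{sun}, where that property is proved by empirical process methods and for independent data. Related work has shortened some of these steps in other settings. Fan, Guo and Jiang \cite{fgj} avoided the Bregman lemma in an asymptotic study of $\ell_1$-penalized Huber regression on Markov chains. Huang and Li \cite{huang} gave an elementary Bernstein-type inequality, and Kachaiev \cite{kachaiev} gave a short proof of Hoeffding inequalities. The sub-Gaussian terms of the last two involve the range of the summands, whereas \eqref{eq:source} calls for the variance alone.

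This paper derives \eqref{eq:source} from one inequality that holds in all directions at once (Lemma \ref{lem:unif}). The ideas behind it are known. Splitting a function into its mean and its centered part is how Healy \cite{healy} proved the expander Chernoff bound. Gaussian smoothing is the PAC-Bayesian method \cite{audibert}, which Catoni and Giulini \cite{catoni} used for mean vectors and Oliveira \cite{oliveira} for lower tails of quadratic forms. Our two applications are modeled on these two papers; see \cite{karagulyan} for other PAC-Bayesian bounds on Markov chains. From \cite{sun} we keep the comparison of gradient and curvature, with the curvature measured on the samples that have small errors.

The paper makes two contributions.
\begin{itemize}
\item We prove \eqref{eq:source} from first principles, using Fubini's theorem and the inequalities of Markov, Jensen and Cauchy--Schwarz. There is no net, symmetrization, perturbation series, Hessian or intermediate estimator. The proof also covers two points that \cite{gong} passes over: the curvature bound for dependent data, and the gradient bound for unbounded summands.
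\item We determine how $C_1$ depends on $t$. The constants are uniform in $t$ if they may depend on a bound for the norm of the covariates. In terms of the sub-Gaussian constant alone they are uniform for $t\le\sqrt d$, and an example shows that this range is the right one.
\end{itemize}

Section \ref{sec:pre} fixes notation and Section \ref{sec:hms} recalls the sampler. Section \ref{sec:theory} contains the whole proof. Section \ref{sec:ex} gives the example, and Section \ref{sec:con} concludes.

\section{Notations and Preliminaries}\label{sec:pre}

\subsection{Notations}

We write $\|\cdot\|_2$ for the Euclidean norm and $\Sph$ for the unit sphere of $\mathbb{R}^d$. The vector $\xxi\sim N(0,\I_d)$ is independent of the data. The symbol $\Ex$ integrates over $\xxi$ only, and $\E$ over the data only. For a Markov kernel $P$ with invariant distribution $\pi$, we put $\pi(f)=\int f\,\mathrm{d}\pi$ and $\|f\|_\pi=\pi(f^2)^{1/2}$.

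\begin{definition}
(Absolute spectral gap) Let $\lambda$ be the smallest number such that $\|Pf\|_\pi\le\lambda\|f\|_\pi$ for all $f\in\mathcal{L}_2(\pi)$ with $\pi(f)=0$. The absolute spectral gap of $P$ is $\gamma=1-\lambda$.
\end{definition}

The factor $A_\lambda$ of \cite{gong} equals $1$ if $\lambda=0$ and $5/\gamma$ if $\lambda>0$. We use only that $A_\lambda\ge1/\gamma\ge1$.

\subsection{Huber Regression}

The subsample follows the model $y_i=\langle\x_i,\bbeta^*\rangle+\varepsilon_i$ for $i=1,\dots,n$, so our $n$ is the $n_{sub}$ of \cite{gong}. Sums over $i$ run from $1$ to $n$ unless stated otherwise. The Huber loss $\ell_\tau$ is the convex function with $\ell_\tau(0)=0$ and derivative $\varphi_\tau(x)=\mathrm{sign}(x)\min\{|x|,\tau\}$. The estimator $\bbeta_\tau$ is any minimizer of $\sum_i\ell_\tau(y_i-\langle\x_i,\bbeta\rangle)$. It solves the estimating equation
\begin{equation}\label{eq:kkt}
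\sum_i\varphi_\tau\big(\varepsilon_i-\langle\x_i,\bbeta_\tau-\bbeta^*\rangle\big)\,\x_i=0 .
\end{equation}
As in \cite{gong}, the matrix $\SSigma=\E(\x_i\x_i^\top)$ is assumed positive definite, and $\bar\x_i=\SSigma^{-1/2}\x_i$. Thus $\E\|\bar\x_i\|_2^2=d$, and $\E\langle\u,\bar\x_i\rangle^2=1$ for $\u\in\Sph$.

\section{Markov Subsampling based on Huber Criterion}\label{sec:hms}

The procedure of \cite{gong} first computes a pilot estimate and scores each observation by the Huber loss of its pilot residual. It then walks through the data. A uniformly drawn candidate is accepted with probability equal to the ratio of the current score to the candidate's score, capped at one. The $n$ observations accepted after a burn-in period form the subsample. The acceptance rule plays no part in the proof of \cite{gong} or in ours. The sampler enters only through the assumptions of the next section.

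\section{Theoretical Assessments of HMS Estimator}\label{sec:theory}

\begin{assumption}\label{as1}
(Spectral gap) The chain $\{X_i\}$ is stationary, with distribution $\pi$ and absolute spectral gap $\gamma>0$. The covariate $\x_i$ is a fixed function of $X_i$, and $\varepsilon_i$ is a function of $X_i$ that may depend on $i$.
\end{assumption}

\begin{assumption}\label{as2}
(Covariates) For some $K>0$ and all $\u\in\Sph$, we have $\E\exp(\langle\u,\bar\x_i\rangle^2/K^2)\le2$. We denote by $B$ the essential supremum of $\|\bar\x_i\|_2$, which may be infinite.
\end{assumption}

\begin{assumption}\label{as3}
(Errors) For some $\delta>0$ and $v\ge1$, we have $\E(\varepsilon_i|\x_i)=0$ and $\E(|\varepsilon_i|^{1+\delta}|\x_i)\le v$.
\end{assumption}

Errors drawn independently given a chain, as in \cite{fgj}, are covered: append an independent uniform variable to each state, which leaves $\lambda$ unchanged. Assumption 2 of \cite{gong}, titled ``Bounded Covariates'', asks for an envelope of every function and so cannot be meant literally. The proof there uses it as a sub-Gaussian tail bound with a constant $C_0$, which gives our Assumption \ref{as2} with $K=2C_0$. Bounded covariates satisfy it with $K=2B$.

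Fix $t>0$ and put $m=d+t$. Let $\tau$ be the robustification parameter of \cite{gong}, and let $\kappa$ be any number with the stated lower bound:
\begin{equation}\label{eq:par}
\tau=\frac1{A_\lambda}\Big(\frac nm\Big)^{\max\{\frac1{1+\delta},\frac12\}},\qquad
\kappa\ge1+\frac tm\min\{B,K\sqrt m\}.
\end{equation}
For instance, $\kappa=1+K\sqrt t$ is always allowed, and so is $\kappa=1+B$ when $B$ is finite.

We may assume $t>\log2$, since otherwise $1-2e^{-t}\le0$. We may also assume $\delta\le1$, since Assumption \ref{as3} for $\delta>1$ implies it for $\delta=1$ by Jensen's inequality. Put
\[
N=vA_\lambda^2m,\qquad s_i=\varphi_\tau(\varepsilon_i)/\tau\in[-1,1].
\]
Both $s_i^2$ and $|s_i-\varepsilon_i/\tau|$ are at most $|\varepsilon_i/\tau|^{1+\delta}$, and $v\tau^{-1-\delta}\le N/n$. Hence
\begin{equation}\label{eq:mom}
\E(s_i^2|\x_i)\le N/n,\qquad |\E(s_i|\x_i)|\le N/n .
\end{equation}

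Lemma \ref{lem:mgf} below is a Bernstein bound with cruder constants than those of \cite{jiang}. It is the only place where the Markov property is used. Lemma \ref{lem:unif} makes it uniform over directions.

\begin{lemma}\label{lem:mgf}
Under Assumption \ref{as1}, if each $F_i\in[-1,1]$ is a function of $X_i$, then
\[
\E\exp\Big(\frac\gamma{10}\sum_i\big[F_i-\E(F_i+F_i^2/2)\big]\Big)\le1 .
\]
\end{lemma}

\begin{proof}
Let $\pi(f)=0$ and $|f|\le\gamma/2$. Put $\sigma=\|e^f-1\|_\pi$, and consider the operator $T_fg=P(e^fg)$ on $\mathcal{L}_2(\pi)$. If $a=\pi(g)$ and $b=\|g-a\|_\pi$, then
\begin{align*}
|\pi(T_fg)|&=\big|a\,\pi(e^f)+\pi\big((e^f-1)(g-a)\big)\big|\le\pi(e^f)|a|+\sigma b,\\
\|T_fg-\pi(T_fg)\|_\pi&\le\lambda\|e^fg-a\|_\pi=\lambda\|a(e^f-1)+e^f(g-a)\|_\pi\le\sigma|a|+(1-\gamma/2)b .
\end{align*}
The second line uses that the mean of a function is its nearest constant, and that $\lambda e^{\gamma/2}\le(1-\gamma)/(1-\gamma/2)\le1-\gamma/2$. By Pythagoras' theorem, $\|T_f\|$ is at most the norm of the symmetric matrix
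\[
\begin{pmatrix}\pi(e^f)&\sigma\\ \sigma&1-\gamma/2\end{pmatrix},
\]
which is the maximum of its quadratic form on the unit circle. Since $2\sigma ab\le2\sigma^2a^2/\gamma+\gamma b^2/2$ and $\pi(e^f)\ge1$, this maximum is at most $\pi(e^f)+2\sigma^2/\gamma$. For $|f|\le1/2$ we have $e^f\le1+f+f^2$ and $(e^f-1)^2\le2f^2$. Therefore $\|T_f\|\le\exp(5\pi(f^2)/\gamma)$.

Now take $f_i(X_i)=\frac\gamma{10}(F_i-\E F_i)$. By the Markov property,
\[
\E\exp\Big(\sum_if_i(X_i)\Big)=\pi(T_{f_1}\cdots T_{f_n}1)\le\prod_i\|T_{f_i}\|\le\exp\Big(\frac\gamma{20}\sum_i\E F_i^2\Big),
\]
which is the claim.
\end{proof}

\begin{lemma}\label{lem:unif}
Under Assumption \ref{as1}, let each $\w_i\in\mathbb{R}^d$ be a function of $X_i$, let $h:\mathbb{R}\to[-1,1]$ be continuous, and let $k>0$. For $\u\in\Sph$ write $b_i=\langle\u+\xxi/\sqrt k,\w_i\rangle$. With probability at least $1-e^{-k}$, for all $\u\in\Sph$,
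\begin{equation}\label{eq:unif}
\sum_i\Ex h(b_i)\le\sum_i\E\Ex\big[h(b_i)+h(b_i)^2/2\big]+15A_\lambda k .
\end{equation}
\end{lemma}

\begin{proof}
For $\ttheta\in\mathbb{R}^d$, let $H(\ttheta)$ be the exponent in Lemma \ref{lem:mgf} with $F_i=h(\langle\ttheta,\w_i\rangle/\sqrt k)$. By Fubini's theorem and Markov's inequality, $\Ex e^{H(\xxi)}\le e^k$ with probability at least $1-e^{-k}$. On this event, shifting $\xxi$ by $\sqrt k\,\u$ and applying Jensen's inequality gives, for every $\u\in\Sph$,
\[
e^k\ge\Ex\exp\Big(H(\xxi+\sqrt k\,\u)-\sqrt k\langle\u,\xxi\rangle-\frac k2\Big)\ge\exp\Big(\Ex H(\xxi+\sqrt k\,\u)-\frac k2\Big).
\]
So $\Ex H(\xxi+\sqrt k\,\u)\le3k/2$. Multiplying by $10/\gamma$ gives \eqref{eq:unif}.
\end{proof}

We apply Lemma \ref{lem:unif} twice: with $k$ of order $t$ for the gradient, and with $k$ of order $d+t$ for the curvature.

\begin{proposition}\label{prop:grad}
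Under Assumptions \ref{as1}--\ref{as3}, we have $\|\sum_is_i\bar\x_i\|_2\le180\kappa N$ with probability at least $1-\frac32e^{-t}$.
\end{proposition}

\begin{proof}
Let $M=\min\{B,2K\sqrt N\}$. We first check that the event
\begin{equation}\label{eq:env}
\max_i\|s_i\bar\x_i\|_2\le M
\end{equation}
fails with probability at most $e^{-t}$. This is trivial if $M=B$. Otherwise we integrate against $\xxi$ as in \cite{hsu}. Assumption \ref{as2} and the inequality $ab\le a^2+b^2/4$ give
\[
\E e^{\|\bar\x_i\|_2^2/(2K^2)}=\Ex\E e^{\langle\xxi,\bar\x_i\rangle/K}\le2\,\Ex e^{\|\xxi\|_2^2/4}=2^{1+d/2}.
\]
By convexity, $e^{s_i^2a}-1\le s_i^2e^a$ for $a\ge0$. By \eqref{eq:mom}, the sum $\sum_i(e^{\|s_i\bar\x_i\|_2^2/(2K^2)}-1)$ therefore has mean at most $2^{1+d/2}N$. If \eqref{eq:env} fails, this sum exceeds $e^{2N}-1\ge2Ne^N$. That has probability at most $2^{d/2}e^{-N}\le e^{-t}$, because $N\ge d+t$.

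Now apply Lemma \ref{lem:unif} with
\[
h(b)=\min\{b+b^2,1\},\qquad k=2t>1,\qquad \w_i=s_i\bar\x_i/R,\quad\text{where } R=3M+m/t .
\]
Since $1-b-b^2+\frac43b^4=(b-\frac12)^2+\frac43(b^2-\frac34)^2\ge0$ and $|h(b)|\le2|b|$, we have
\[
h(b)\ge b+b^2-\tfrac43b^4,\qquad h(b)+h(b)^2/2\le b+3b^2 .
\]
On the event \eqref{eq:env}, $\Ex b_i^2\le2\|\w_i\|_2^2\le1/4$. Given the data, $b_i$ is Gaussian, so $\Ex b_i^4\le3(\Ex b_i^2)^2\le\frac34\Ex b_i^2$. Thus each term on the left of \eqref{eq:unif} is at least $\Ex b_i=\langle\u,s_i\bar\x_i\rangle/R$. For the terms on the right, \eqref{eq:mom} and $R\ge m/t$ give
\[
\E\Ex b_i\le\frac N{nR},\qquad \E\Ex b_i^2\le\frac N{nR^2}\Big(1+\frac d{2t}\Big)\le\frac N{nR}.
\]
Multiplying \eqref{eq:unif} by $R$ and maximizing over $\u$, we get
\[
\Big\|\sum_is_i\bar\x_i\Big\|_2\le4N+30A_\lambda m+90A_\lambda tM .
\]
Here $A_\lambda m\le N$. Also $M\le2\sqrt vA_\lambda\min\{B,K\sqrt m\}$, so $A_\lambda tM\le2(\kappa-1)N$ by \eqref{eq:par}. The right side is therefore at most $180\kappa N$. The total failure probability is at most $e^{-t}+e^{-2t}\le\frac32e^{-t}$.
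\end{proof}

\begin{proposition}\label{prop:curv}
Let $q(a)=\min\{a^2,1\}$ and $c=1/(16K^4)$. Under Assumptions \ref{as1}--\ref{as3}, if $n\ge120N/c^4$, then with probability at least $1-\frac12e^{-t}$,
\[
\sum_{i:\,|\varepsilon_i|\le\tau/2}q(\langle\u,\bar\x_i\rangle)\ge cn\qquad\text{for all }\u\in\Sph .
\]
\end{proposition}

\begin{proof}
Let $a=\langle\u,\bar\x_i\rangle$. Expanding the exponential in Assumption \ref{as2} gives $K^{-2}+\E a^4/(2K^4)\le1$. Hence $K\ge1$ and $\E(a^2+a^4)\le2K^4$. As $a^4\le q(a)(a^2+a^4)$, the Cauchy--Schwarz inequality yields $1=(\E a^2)^2\le2K^4\,\E q(a)$, that is, $\E q(a)\ge8c$.

Let $\w_i=\bar\x_i$ if $|\varepsilon_i|\le\tau/2$ and $\|\bar\x_i\|_2^2\le d/c$, and let $\w_i=0$ otherwise. By Markov's inequality and \eqref{eq:mom}, the second case has probability at most $4N/n+c\le2c$. So $\E q(\langle\u,\w_i\rangle)\ge6c$.

Apply Lemma \ref{lem:unif} with these $\w_i$, with $h=-q$ and with $k=4m/c^3$. Then $h+h^2/2\le-q/2$ and $15A_\lambda k\le cn/2$. Since $q$ is $2$-Lipschitz,
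\[
|\Ex q(b_i)-q(\langle\u,\w_i\rangle)|\le2\|\w_i\|_2/\sqrt k\le c ,
\]
and in particular $\E\Ex q(b_i)\ge5c$. Therefore \eqref{eq:unif} gives, for all $\u\in\Sph$,
\[
\sum_iq(\langle\u,\w_i\rangle)\ge\sum_i\Ex q(b_i)-cn\ge\frac{5cn}2-\frac{cn}2-cn=cn .
\]
The left side is at most the sum in the statement. The failure probability is at most $e^{-k}\le e^{-2t}\le\frac12e^{-t}$.
\end{proof}

\begin{theorem}\label{th1}
Suppose Assumptions \ref{as1}--\ref{as3} hold. There is a constant $C$, depending only on $K$ and $v$, with the following property. Let $t>0$, take $\tau$ and $\kappa$ as in \eqref{eq:par}, and let $n\ge C\kappa A_\lambda^2(d+t)$. Then, with probability at least $1-2e^{-t}$, every minimizer $\bbeta_\tau$ satisfies
\begin{equation}\label{eq:main}
\|\SSigma^{1/2}(\bbeta_\tau-\bbeta^*)\|_2\le C\kappa A_\lambda\Big(\frac{d+t}n\Big)^{\min\{\frac\delta{1+\delta},\frac12\}} .
\end{equation}
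In particular, \eqref{eq:source} holds with $C_1=C\kappa/\sqrt{\lambda_{\min}(\SSigma)\lambda_{\max}(\SSigma)}$ and $C_2=C\kappa A_\lambda^2$. For $\kappa=1+K\sqrt t$ these constants involve neither $n$ nor $d$.
\end{theorem}

\begin{proof}
Take $C=360v/c^4$, so that $n\ge360\kappa N/c^4$. The conclusions of both propositions then hold with probability at least $1-2e^{-t}$. Write $\SSigma^{1/2}(\bbeta_\tau-\bbeta^*)=\rho\u$ with $\rho\ge0$ and $\u\in\Sph$, and put $a_i=\langle\u,\bar\x_i\rangle$. The inner product of \eqref{eq:kkt} with $\SSigma^{-1/2}\u$ reads $\sum_i\varphi_\tau(\varepsilon_i-\rho a_i)a_i=0$. By Proposition \ref{prop:grad},
\[
\sum_i\big[\varphi_\tau(\varepsilon_i)-\varphi_\tau(\varepsilon_i-\rho a_i)\big]a_i=\tau\sum_is_ia_i\le180\kappa N\tau .
\]
Every term on the left is nonnegative, because $\varphi_\tau$ is nondecreasing. If $|\varepsilon_i|\le\tau/2$, then $\varphi_\tau$ has slope one within distance $\tau/2$ of $\varepsilon_i$, so the term is at least
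\[
\min\{\rho|a_i|,\tau/2\}\,|a_i|\ge\min\{\rho,\tau/2\}\,q(a_i).
\]
Proposition \ref{prop:curv} now gives
\[
\min\{\rho,\tau/2\}\le\frac{180\kappa N\tau}{cn}<\frac\tau2 .
\]
The minimum is therefore $\rho$. Since $N\tau/n=vA_\lambda(m/n)^{\delta/(1+\delta)}$, this proves \eqref{eq:main}. Finally, $\|\bbeta_\tau-\bbeta^*\|_2\le\rho/\sqrt{\lambda_{\min}(\SSigma)}$ gives \eqref{eq:source}.
\end{proof}

\begin{remark}
The statement in \cite{gong} asks only that $C_1,C_2$ be independent of $n$ and $d$. The proof there suggests constants free of $t$ as well. It reaches them by applying a Bernstein inequality for bounded functions as if $\|\bar\x_i\|_2$ were at most a fixed multiple of $C_0$. Under that condition the choice $\kappa=1+B$ makes our constants free of $t$ too. Without any bound on $B$, the choice $\kappa=1+K$ does so for all $t\le\sqrt d$. Constants free of $t$, $d$ and $B$ together are impossible under Assumptions \ref{as1}--\ref{as3}, as Section \ref{sec:ex} shows.
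\end{remark}

\begin{remark}
The constants must also depend on $\SSigma$ and on $K$. Multiplying the covariates by $a>0$ divides the left side of \eqref{eq:source} by $a$, but multiplies $\lambda_{\max}(\SSigma^{1/2})$ by $a$. The natural factor is thus $\lambda_{\max}(\SSigma^{-1/2})$, and with it \eqref{eq:main} gives $C_1=C\kappa$. As for $K$, a bound on the coordinates cannot replace it. Draw the $\x_i$ independently and uniformly from the rows of a $d\times d$ Hadamard matrix, so that $\SSigma=\I_d$ and $\|\x_i\|_\infty=1$. If $n=O(d)$ and $d\to\infty$, some row is missed with probability tending to one, and the set of minimizers is then unbounded.
\end{remark}

\section{A Sharpness Example}\label{sec:ex}

This section is not needed for Theorem \ref{th1}. It shows where $\kappa$ comes from: with probability larger than $2e^{-t}$, a chain can rest on a single outlier for $t$ steps.

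\begin{proposition}\label{prop:ex}
Fix integers $d\ge1$ and $t\ge11$. For every large $n$ there is a finite chain satisfying Assumptions \ref{as1}--\ref{as3}, with $\lambda=1/2$, $\SSigma=\I_d$, $K=2$, $B=\sqrt d$ and $\delta=v=1$, such that with probability greater than $2e^{-t}$,
\[
\|\bbeta_\tau-\bbeta^*\|_2\ge\frac1{20}\cdot\frac{t\sqrt d}{d+t}\cdot\sqrt{\frac{d+t}n}.
\]
\end{proposition}

\begin{proof}
Here $A_\lambda=10$ and $\tau=\sqrt{n/m}/10$. Under $\pi$, let $\x$ be uniform on $\{\pm1\}^d$. Independently, let $\varepsilon$ equal $2\tau$ or $-2\tau$ with probability $1/(2n)$ each, and $0$ otherwise. Then $\E e^{\langle\u,\x\rangle^2/4}\le\sqrt2$ and $\E\varepsilon^2=1/(25m)$. We use the lazy chain of \cite{leon}: draw $Y_1,\dots,Y_n$ independently from $\pi$, put $X_1=Y_1$, and let a fair coin decide whether $X_i=X_{i-1}$ or $X_i=Y_i$. This chain has $\lambda=1/2$.

For $j\le n-t+1$, consider the event that $Y_j$ is the only draw with a nonzero error, and that the chain sits at $Y_j$ exactly at the times in $J=\{j,\dots,j+t-1\}$. It prescribes at most $t+1$ coins, so its probability is at least $n^{-1}(1-1/n)^{n-1}2^{-t-1}$. These events are disjoint. For $n\ge2t$ their union has probability at least $2^{-t-2}/e$, which exceeds $2e^{-t}$ because $t\ge11$. The law of the covariate chain does not depend on $n$, so by the ergodic theorem $\sum_i\x_i\x_i^\top\preceq2n\I_d$ with probability tending to one. For large $n$, this bound and one of the events above hold together with probability greater than $2e^{-t}$.

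In that case put $\Delta=\bbeta_\tau-\bbeta^*$. Equation \eqref{eq:kkt} becomes
\[
t\,\varphi_\tau(\varepsilon_j-\langle\x_j,\Delta\rangle)\,\x_j=\sum_{i\notin J}\varphi_\tau(\langle\x_i,\Delta\rangle)\,\x_i .
\]
The right side equals $\sum_{i\notin J}\omega_i\x_i\x_i^\top\Delta$ with weights $\omega_i\in[0,1]$, so its norm is at most $2n\|\Delta\|_2$. If $\|\Delta\|_2\le\tau/\sqrt d$, the left side has norm $t\tau\sqrt d$. Hence $\|\Delta\|_2\ge\min\{\tau/\sqrt d,\ t\tau\sqrt d/(2n)\}$. For $n\ge td$ the minimum is the second term, which is the stated bound.
\end{proof}

\begin{remark}
In this example the smallest $\kappa$ allowed by \eqref{eq:par} is $1+t\sqrt d/(d+t)$. So \eqref{eq:main} is attained up to an absolute constant whenever this number is at least $2$. For $\sqrt d\le t\le d$ the number is of order $t/\sqrt d$. At $t=d$ it is of the order of both $1+B$ and $1+K\sqrt t$, so neither choice can be improved in general.
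\end{remark}

\section{Discussion and Future Research}\label{sec:con}

The deviation bound for the HMS estimator follows from two applications of one elementary inequality, together with the monotonicity of $\varphi_\tau$. We have not optimized the numerical constants, and we have not treated the Bahadur representation in \cite[Theorem 2]{gong}. Like the original, our theorem assumes that the errors are centered under the stationary law of the sampler. Since the acceptance rule favors observations close to the pilot fit, it would be useful to quantify the bias when this assumption holds only approximately.

\end{document}
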